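\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}[1]{\mathrm{tr}\{#1\}}
\DeclareMathOperator{\CRB}{CRB}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Universal Near-Optimal Sparse Sampling\\ for Harmonic Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kronecker-structured sampling of tensors with a diagonal core, taking the estimation error itself as the design criterion. For harmonic factors, we show that a single sampler is near optimal for all source configurations at once. Given a budget of $L_i$ out of at most $N$ positions in each domain, and any $\alpha>0$, we deterministically place $L_i^{1+\alpha}e^{O((\log\log N)^2)}$ sensors in an aperture that is longer by an arbitrarily small fraction. For every configuration, the Cram\'er--Rao bound of each amplitude and each frequency is then no larger than that of any sampler within the budget whose total error is polynomially bounded, even one tailored to that configuration and that parameter. The frequencies need not be separated or lie on a grid. For general factors, in contrast, we prove that finding a sampler with finite error is hard even with an almost polynomial excess of sensors.
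\end{abstract}

\begin{IEEEkeywords}
Cram\'er--Rao bound, harmonic retrieval, Khatri-Rao product, sparse arrays, sparse sampling, tensors
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{ectangular} antenna arrays, multiple-input multiple-output (MIMO) radars and multidimensional spectrometers all record sums of complex exponentials over several domains. Their data form a tensor with a diagonal core and Vandermonde factors. The hardware cost of an array grows with the number of sensors in each domain, whereas its number of samples is the product of these numbers.

Ortiz-Jim\'enez, Coutino, Chepuri and Leus~\cite{source} built a sampling framework on this observation. Their \emph{Kronecker-structured} sampler keeps a subset of each domain and observes the Cartesian product of the subsets. They asked which subsets give the smallest reconstruction error, and gave greedy algorithms with a guarantee on a surrogate of that error, the frame potential.

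Two difficulties remain. First, this guarantee does not tell us that the mean squared error (MSE) is close to the best possible one. Second, the design depends on the factor matrices. In an antenna array these are determined by the directions of the users, which change after the antennas have been installed. A sampler that is tailored to the directions can exploit every coincidence among them, so a fixed sampler might be expected to need far more sensors. This leads to the question of the present paper: \emph{can one Kronecker-structured sampler, fixed in advance, estimate every source of every scene as accurately as the best sampler for that scene, with almost the same number of sensors?}

\section{Preliminaries}

\subsection{Notation}
Sets are calligraphic or capital Greek letters, vectors and matrices are bold, and $\odot$ and $\circ$ are the Khatri-Rao and Hadamard products. We write $[R]=\{1,\dots,R\}$, $e(t)=\exp(2\pi\jmath t)$, $\sinc t=\sin(\pi t)/(\pi t)$ and $\tri t=\max\{0,1-|t|\}$. The distance from $t$ to the nearest integer is $\norm{t}_{\mathbb T}$. For $\cl J\subseteq[R]$ we put $L_{\cl J}=\prod_{i\in\cl J}L_i$. As in~\cite{source}, a tilde marks a product over all domains, so $\tilde L=L_{[R]}$ and $\tilde{\cl L}=\cl L_1\times\dots\times\cl L_R$.

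The tensor order $R$ and two tolerances $\alpha,\epsilon\in(0,1]$ are fixed throughout. The constant $C$ and the $O(\cdot)$ notation may depend on them.

\subsection{Harmonic tensors}
A \emph{scene} consists of $K$ sources with amplitudes $g_k\in\mathbb C$ and distinct frequencies $\vec\omega_k\in(\mathbb R/\Z)^R$. It generates the signal
\begin{equation}\label{eq:model}
x(\vec n)=\sum_{k=1}^K g_k\,e(\vec n^T\vec\omega_k),\qquad \vec n\in\Z^R .
\end{equation}
The candidate positions in domain $i$ are $\cl N_i=\{0,\dots,N_i-1\}$, which we also identify with $\Z_{N_i}$. On $\tilde{\cl N}$, the signal is the diagonal core model
\begin{equation}\label{eq:kr}
\vec x=(\vec U_1\odot\dots\odot\vec U_R)\vec g
\end{equation}
with $[\vec U_i]_{n,k}=e(n\omega_{k,i})$. Sources may share some coordinates. Thus, dense and sparse cores with Fourier factors are special cases.

Let $\cl G=\Z_{N_1}\times\dots\times\Z_{N_R}$, and write $\vec\xi/\vec N=(\xi_i/N_i)_{i\in[R]}$ for $\vec\xi\in\cl G$. A scene is \emph{on the grid} if its frequencies are $\{\vec\xi/\vec N:\vec\xi\in\Lambda\}$ for some set $\Lambda\subseteq\cl G$, called its support.

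\section{Problem modeling}\label{sec:problem}

We observe~\eqref{eq:model} on a finite set $\cl S\subset\Z^R$ in circular white Gaussian noise of unit variance. The unknowns form a real vector $\vec\theta$, and we treat two cases together. With \emph{known frequencies}, $\vec\theta$ holds the real and imaginary parts of the $g_k$. With \emph{unknown frequencies}, it also holds all the $\omega_{k,i}$.

Let $\vec D(\cl S)$ be the Jacobian of the noiseless samples with respect to $\vec\theta$. The Fisher information matrix and the Cram\'er--Rao bound (CRB) of the parameter $\theta_\nu$ are
\[
\vec F(\cl S)=2\re\{\vec D^H\vec D\},\qquad \CRB_\nu(\cl S)=[\vec F^{-1}(\cl S)]_{\nu\nu}.
\]
Known frequencies are the setting of~\cite{source}. Let $\vec\Psi(\cl S)$ have the entries $e(\vec n^T\vec\omega_k)$, $\vec n\in\cl S$, and let $\vec T=\vec\Psi^H\vec\Psi$. In this setting least squares attains the CRB, the variance of $\hat g_k$ is $[\vec T^{-1}]_{kk}$, and the MSE is $\tr{\vec T^{-1}}=\tr{\vec F^{-1}}$.

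Given integers $1\le L_i\le N_i$, we say that a sampler $\tilde{\cl L}$ is \emph{within budget} if $\cl L_i\subseteq\cl N_i$ and $|\cl L_i|\le L_i$ for all $i$. The design problem is to minimize the MSE, or a chosen CRB, over these samplers. We will match its optimal value with a slightly larger sampler. Our bounds use an integer size parameter
\[
N\ge\max\{16,N_1,\dots,N_R\},
\]
which the designer may choose freely.

\subsection{Prior art}
For a single domain and a known model, the MSE can be approximately minimized in polynomial time~\cite{allenzhu,nikolov}, although exact minimization is NP-hard; see also~\cite{ipsen}. These methods rely on the information matrix being a sum over the selected sensors, which is no longer true for several domains. There, the designs of~\cite{source} and~\cite{diaz} use the frame potential and the log-determinant, respectively. For a diagonal core,~\cite{source} guarantees identifiability with $K+R-1$ sensors. Generic harmonic models need fewer~\cite{jiang}, but generic identifiability gives no control of the noise. CRB-based array design has been studied for one or two targets, e.g., in~\cite{werf,tohidi}.

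Samplers that serve all scenes are the subject of compressed sensing. On the grid, independent random samples suffice~\cite{rv}. The samples of a Kronecker-structured sampler are far from independent: it is described by $O(\sum_iL_i\log N)$ bits, yet it has to handle scenes with up to $\tilde L$ sources. For random MIMO arrays, the uniform guarantee of~\cite{rossi} requires $\tilde L$ of order $K^2$, up to logarithms. Kronecker products of general sensing matrices are studied in~\cite{duarte}. Closest to our on-grid result is~\cite{dasarathy}, which shows that they recover, with high probability, a matrix with few nonzeros in each row and column. Those measurements are freely designed linear combinations, and they are not compared with the best sampler for the scene.

Our construction uses several existing ideas. Deterministic Fourier sampling by aliasing modulo many integers is due to Iwen~\cite{iwen}, at a cost quadratic in $K$, and interpolation to integer positions appears in~\cite{merhi}. Cheraghchi and Indyk~\cite{ci} avoided the quadratic cost for the Walsh--Hadamard transform by using lossless condensers. Our Lemma~\ref{lem:moduli} applies Trevisan's extractor argument~\cite{trevisan,rrv,tuz} to residues modulo primes. Lemma~\ref{lem:sw} is a variant of the theorem of Bauwens and Zimand~\cite{bz} on Slepian--Wolf coding~\cite{sw}, and follows their partitioning idea. We prove both in the form that we need.

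\subsection{Our contributions}
We treat three cases, according to the factor matrices.
\begin{itemize}
\item \emph{Harmonic factors on the grid}: One explicit sampler with $L_i^{1+\alpha}e^{O((\log\log N)^2)}$ sensors per domain estimates each amplitude with variance at most $1/\tilde L$, in every scene that some sampler within budget can identify (Theorem~\ref{thm:grid}). No set of $\tilde L$ samples has a smaller variance.
\item \emph{Arbitrary harmonic factors}: Our main result is Theorem~\ref{thm:main}. After a small extension of its aperture, the same sampler matches every CRB of every sampler within budget whose total error is at most $N$. We know of no earlier guarantee of this kind, even a nonconstructive one. For any one scene, a random version needs only a polylogarithmic excess of sensors.
\item \emph{General factors}: Under a standard complexity assumption, no efficient algorithm has a comparable guarantee, even when it knows the model (Theorem~\ref{thm:hard}).
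\end{itemize}
The main new tools are a beam with exact nulls and optimal noise gain up to a constant (Lemma~\ref{lem:beam}), and a way to use that beam to transfer an estimator from any competing sampler to ours.

\subsection{Paper outline}
Sections~\ref{sec:grid}, \ref{sec:off} and~\ref{sec:hard} treat the three cases in turn. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\section{On-grid sampling}\label{sec:grid}

\subsection{Identifiability conditions}
\begin{definition}[Admissible set]
A $\cl J$-slice of $\Lambda\subseteq\cl G$ is the set of its points that have prescribed coordinates outside $\cl J$. For a positive integer $\beta$, the set $\Lambda$ is $(\beta,\vec L)$-admissible if, for every $\cl J\subseteq[R]$, each $\cl J$-slice has at most $\beta L_{\cl J}$ points. We say $\vec L$-admissible when $\beta=1$.
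\end{definition}

The columns of $\vec\Psi(\tilde{\cl L})$ in one $\cl J$-slice share their factors outside $\cl J$, so they span at most $L_{\cl J}$ dimensions. Hence, \emph{a sampler within budget can identify a scene only if its support is $\vec L$-admissible}. In logarithmic form, these are the Slepian--Wolf inequalities. This suggests treating each domain as an encoder that hashes one frequency coordinate.

\subsection{Distributed hashing}
\begin{definition}[Decodable set]
A fingerprint $\mathsf f$ assigns a random variable $\mathsf f(\xi)$ to each element $\xi$ of a finite set. A subset $\Lambda$ is $\delta$-decodable if some deterministic map $\Dec$ satisfies $\Pr[\Dec(\mathsf f(\xi))\ne\xi]\le\delta$ for every $\xi\in\Lambda$.
\end{definition}

The decoder may depend on $\Lambda$, but the fingerprint may not.

\begin{lemma}[Moduli]\label{lem:moduli}
Fix $\delta\in(0,1)$. Given integers $M\ge1$ and $V\ge16$, one can compute in time polynomial in $M$ and $V$ a list $\cl P$ of positive integers such that
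\[
\sum_{P\in\cl P}P\le M^{1+\alpha}\exp\big(C_{\alpha,\delta}(\log\log V)^2\big)
\]
and the following holds. Every set of at most $M$ integers in $[-V,V]$ is $\delta$-decodable from the fingerprint $x\mapsto(P,x\bmod P)$, where $P$ is uniform in $\cl P$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:moduli}.
\end{proof}

\begin{lemma}[Joint decoding; cf.~\cite{bz}]\label{lem:sw}
Let $\mathsf f_1,\dots,\mathsf f_d$ be independent fingerprints on $d$ domains, and let $\beta,M_1,\dots,M_d$ be positive integers. Suppose that every set of at most $2^{d^2}\beta M_i$ elements of domain $i$ is $\delta$-decodable from $\mathsf f_i$. Then every $(\beta,\vec M)$-admissible subset of the product of the domains is $(2^d-1)\delta$-decodable from $(\mathsf f_1(\xi_1),\dots,\mathsf f_d(\xi_d))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:sw}.
\end{proof}

Hashing will separate the sources. To control the noise of each individual source, we also need a standard array with low sidelobes; cf.~\cite{ar}.

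\begin{lemma}[Low sidelobes]\label{lem:side}
For $1\le M_i\le N_i$, one can compute in time polynomial in $N_i$ a multiset $\cl B_i$ of $\lceil4M_i\ln(8N_i)\rceil$ elements of $\Z_{N_i}$ such that
\[
s_i(\xi)=\frac1{|\cl B_i|}\sum_{n\in\cl B_i}e(n\xi/N_i)
\]
satisfies $|s_i(\xi)|\le M_i^{-1/2}$ for all $\xi\ne0$ in $\Z_{N_i}$.
\end{lemma}
\begin{proof}
Draw the elements independently and uniformly. By Hoeffding's inequality, each of $\pm\re s_i(\xi)$ and $\pm\operatorname{Im}s_i(\xi)$ exceeds $(2M_i)^{-1/2}$ with probability at most $1/(8N_i)$. These bounds sum to at most $1/2$. The method of conditional expectations, applied to the exponential moments that give the bounds, makes the choice deterministic~\cite{raghavan}.
\end{proof}

\subsection{Sampler design}
Set $\delta=2^{-R-4}$ and $C_0=2^{2R^2+5R}$. Let $m$ be the least integer with
\begin{equation}\label{eq:m}
m\ge35,\qquad 2^m\ge60\sqrt{(R+2)C_0}\,N^{2R+3},
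\end{equation}
and put
\begin{equation}\label{eq:gamma}
u=\lceil m/\epsilon\rceil,\qquad \Gamma=4C_0(3u^2m)^R .
\end{equation}
Thus $\Gamma$ is polylogarithmic in $N$. Algorithm~\ref{alg} designs each domain separately, as a union of rounded uniform arrays and one low-sidelobe array. It returns a set $\cl C_i\subseteq\cl N_i$ and a periodic extension $\cl A_i$, which is used in Section~\ref{sec:off}. By Lemmas~\ref{lem:moduli} and~\ref{lem:side},
\begin{equation}\label{eq:size}
|\cl C_i|\le|\cl A_i|\le3|\cl C_i|\le L_i^{1+\alpha}\exp\big(C(\log\log N)^2\big).
\end{equation}

\begin{algorithm}[t]
\caption{Universal sampler for domain $i$}\label{alg}
\begin{algorithmic}[1]
\Require $N_i$, $L_i$, $N$
\State $M_i\gets\min\{N_i,\Gamma L_i\}$
\State $\cl P_i\gets$ list of Lemma~\ref{lem:moduli} for $M=3\cdot2^{R^2}M_i/\delta$, $V=N/\delta$
\State $\cl H_i\gets$ all $\lfloor tN_i/P\rfloor$ and $\lceil tN_i/P\rceil$ modulo $N_i$, for $P\in\cl P_i$ and integers $0\le t<P$
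\State $\cl B_i\gets$ multiset of Lemma~\ref{lem:side}
\State $\cl C_i\gets\cl H_i\cup\cl B_i$ if $M_i<N_i$, and $\cl C_i\gets\cl N_i$ otherwise
\State $\cl A_i\gets\{n\in\Z\cap[-\epsilon N_i,(1+\epsilon)N_i): n\bmod N_i\in\cl C_i\}$
\State \Return $\cl C_i$, $\cl A_i$
\end{algorithmic}
\end{algorithm}

We record two consequences of the choice of $M_i$.
\begin{enumerate}
\item[(P1)] Either $\tilde{\cl C}=\tilde{\cl N}$ or $\tilde M\ge\Gamma\tilde L$.
\item[(P2)] If $\beta\le\Gamma$, every $(\beta,\vec L)$-admissible set is $\vec M$-admissible.
\end{enumerate}
The first holds because $M_i\ge L_i$ for all $i$. For the second, let $\cl I=\{i\in\cl J:M_i<N_i\}$. A $\cl J$-slice is a union of $M_{\cl J\setminus\cl I}$ many $\cl I$-slices. Each has at most $\beta L_{\cl I}\le M_{\cl I}$ points if $\cl I\ne\varnothing$, and at most one point otherwise.

For $\cl J\subseteq[R]$, a \emph{pattern} on $\cl G_{\cl J}=\prod_{i\in\cl J}\Z_{N_i}$ is a function
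\[
p(\vec\xi)=\sum_{\vec n}c_{\vec n}\prod_{i\in\cl J}e(n_i\xi_i/N_i)
\]
whose weights $\vec c$ are supported on $\prod_{i\in\cl J}\cl C_i$. It is the response of a beamformer that uses our sensors. By Parseval's identity, the noise gain $\norm{\vec c}_2^2$ is the average of $|p|^2$ over $\cl G_{\cl J}$.

\begin{lemma}[Bounded interpolation]\label{lem:interp}
Let $\Lambda\subseteq\cl G_{\cl J}$ be admissible for $(M_i)_{i\in\cl J}$. Every function $z:\Lambda\to\mathbb C$ extends to a pattern $p$ with $\norm p_\infty\le2\norm z_\infty$.
\end{lemma}
\begin{proof}
For real $v$ and $\tau$,
\begin{equation}\label{eq:fejer}
\sum_{s\in\Z}\sinc^2(v+s)\,e(\tau(v+s))=\sum_{n\in\Z}\tri(\tau-n)\,e(nv).
\end{equation}
Indeed, the right side times $e(-\tau v)$ is continuous and $1$-periodic in $\tau$, and its $s$th Fourier coefficient is $\sinc^2(v+s)$.

Lift $\xi\in\Z_{N_i}$ to a random integer $X$, taking each $x\equiv\xi\pmod{N_i}$ with probability $\sinc^2(x/N_i)$. These probabilities sum to one by~\eqref{eq:fejer} with $\tau=0$. Define $\mathsf f_i(\xi)=(P,X\bmod P)$, with $P$ uniform in $\cl P_i$. All moduli and lifts are drawn independently. Taking $v=\xi/N_i$ and $\tau=tN_i/P$ in~\eqref{eq:fejer} gives
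\begin{equation}\label{eq:char}
\E\{e(tX/P)\mid P\}=\sum_n\tri(tN_i/P-n)\,e(n\xi/N_i),
\end{equation}
which involves only positions in $\cl H_i$.

We have $\Pr[|X|>N_i/\delta]\le2\pi^{-2}(\delta^2+\delta)\le\delta$, and $\xi$ has at most $3/\delta$ lifts with $|x|\le N_i/\delta$. By Lemma~\ref{lem:moduli}, every set of at most $2^{R^2}M_i$ elements of $\Z_{N_i}$ is therefore $2\delta$-decodable from $\mathsf f_i$. By Lemma~\ref{lem:sw}, $\Lambda$ has a decoder with error probability at most $1/8$ for the joint fingerprint $\mathsf f$. The rest of the proof only needs the bound $1/4$.

Extend $z$ by zero outside $\Lambda$, and define
\[
(\mathsf Qz)(\vec\xi)=\E\{z(\Dec(\mathsf f(\vec\xi)))\},\qquad\vec\xi\in\cl G_{\cl J}.
\]
For fixed moduli, $z(\Dec(\cdot))$ is a function on $\prod_i\Z_{P_i}$, and hence a linear combination of the characters $\prod_ie(t_iX_i/P_i)$. By~\eqref{eq:char} and the independence of the lifts, $\mathsf Qz$ is a pattern. Moreover, $\norm{\mathsf Qz}_\infty\le\norm z_\infty$, and $|z-\mathsf Qz|\le\norm z_\infty/2$ on $\Lambda$. Put $z_0=z$ and $z_{j+1}=z_j-(\mathsf Qz_j)|_\Lambda$. Then $p=\sum_{j\ge0}\mathsf Qz_j$ is the required pattern.
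\end{proof}

Lemma~\ref{lem:interp} isolates any one source with a noise gain of at most four. The next lemma lowers this to order $1/\tilde M$. It starts from the low-sidelobe beam and cancels the interference one slice at a time, so that interpolation is applied only to small values.

\begin{lemma}[Beam with exact nulls]\label{lem:beam}
Let $\Lambda\subseteq\cl G$ be $\vec M$-admissible with $\vec0\in\Lambda$. There is a pattern $p$ on $\cl G$ with $p(\vec0)=1$, with $p=0$ on $\Lambda\setminus\{\vec0\}$, and with noise gain at most $C_0/\tilde M$.
\end{lemma}
\begin{proof}
Write $\supp\vec\xi=\{i:\xi_i\ne0\}$. We take
\[
p=\sum_{\cl J\subseteq[R]}q_{\cl J},\qquad q_{\cl J}(\vec\xi)=p_{\cl J}(\vec\xi_{\cl J})\prod_{i\notin\cl J}s_i(\xi_i),
\]
where $p_\varnothing=1$. By induction on $|\cl J|$, we construct patterns $p_{\cl J}$ on $\cl G_{\cl J}$ with
\begin{equation}\label{eq:pJ}
\norm{p_{\cl J}}_\infty\le2^{(R+1)|\cl J|}M_{\cl J}^{-1/2}.
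\end{equation}
For $\cl J\ne\varnothing$, the points $\vec\xi\in\Lambda$ with $\supp\vec\xi\subseteq\cl J$ form an admissible subset of $\cl G_{\cl J}$. On them we prescribe
\begin{equation}\label{eq:cancel}
p_{\cl J}(\vec\xi_{\cl J})=-\sum_{\cl I\subsetneq\cl J:\ \cl I\cup\supp\vec\xi=\cl J}q_{\cl I}(\vec\xi).
\end{equation}
In each term, $\xi_i\ne0$ for all $i\in\cl J\setminus\cl I$. By Lemma~\ref{lem:side} and induction, its modulus is at most
\[
2^{(R+1)|\cl I|}M_{\cl I}^{-1/2}M_{\cl J\setminus\cl I}^{-1/2}\le2^{(R+1)(|\cl J|-1)}M_{\cl J}^{-1/2}.
\]
There are at most $2^R$ terms, so Lemma~\ref{lem:interp} gives a pattern that satisfies~\eqref{eq:pJ} and~\eqref{eq:cancel}.

Fix $\vec\xi\in\Lambda$, and group the terms $q_{\cl I}(\vec\xi)$ of $p(\vec\xi)$ according to $\cl J=\cl I\cup\supp\vec\xi$. Since $s_i(0)=1$, we have $q_{\cl J}(\vec\xi)=p_{\cl J}(\vec\xi_{\cl J})$ for such a $\cl J$. By~\eqref{eq:cancel}, each group with $\cl J\ne\varnothing$ sums to zero. The group $\cl J=\varnothing$ occurs only for $\vec\xi=\vec0$, where it equals one.

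Finally, the average of $|s_i|^2$ is at most $1/N_i+1/M_i\le2/M_i$. Each $q_{\cl J}$ thus has root mean square at most $2^{R(R+1)+R/2}\tilde M^{-1/2}$. Summing over the $2^R$ sets $\cl J$ and squaring gives the bound.
\end{proof}

\begin{theorem}\label{thm:grid}
Consider any on-grid scene whose support is $\vec L$-admissible. In particular, it may be any on-grid scene for which $\vec\Psi(\tilde{\cl L})$ has full column rank for some sampler within budget. Then $\vec T(\tilde{\cl C})$ is invertible and
\[
[\vec T^{-1}(\tilde{\cl C})]_{kk}\le1/\tilde L,\qquad k=1,\dots,K .
\]
\end{theorem}
\begin{proof}
If $\tilde{\cl C}=\tilde{\cl N}$, then $\vec T=\tilde N\vec I$. Otherwise, by (P2), Lemma~\ref{lem:beam} applies to $\Lambda-\vec\xi_k$, where $\vec\omega_k=\vec\xi_k/\vec N$. The weights of the pattern $p(\vec\xi-\vec\xi_k)$ give an unbiased estimator of $g_k$. Its variance is at most $C_0/\tilde M\le1/\tilde L$ by (P1). Such estimators exist for all $k$, so $\vec T$ is invertible, and the Gauss--Markov theorem gives the claim.
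\end{proof}

Any set of at most $\tilde L$ samples, structured or not, has $[\vec T^{-1}]_{kk}\ge1/[\vec T]_{kk}\ge1/\tilde L$. Therefore, up to the overhead in~\eqref{eq:size}, the slice inequalities characterize both identifiability and optimal accuracy, and knowing the scene is of no help in the design.

\subsubsection*{Computational complexity}
Algorithm~\ref{alg} is deterministic and takes time polynomial in $N$. It is run once, since it does not use the scene. The decoders and patterns appear only in the analysis. Estimation is by ordinary least squares.

\section{Off-grid sampling}\label{sec:off}

For arbitrary frequencies, there is no longer a common benchmark such as $1/\tilde L$. Sources may cluster below the Rayleigh limit, and the best attainable CRBs may differ by many orders of magnitude within one scene. We therefore compare directly with each competing sampler.

\subsection{Near-optimality}
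\begin{theorem}\label{thm:main}
The sets $\cl A_i\subset[-\epsilon N_i,(1+\epsilon)N_i)$ of Algorithm~\ref{alg} satisfy
\[
|\cl A_i|\le L_i^{1+\alpha}\exp\big(C(\log\log N)^2\big)
\]
and have the following property, with either known or unknown frequencies. For every scene with $\max_k|g_k|\le N$, and every sampler $\tilde{\cl L}$ within budget such that $\vec F(\tilde{\cl L})$ is invertible and $\tr{\vec F^{-1}(\tilde{\cl L})}\le N$, the matrix $\vec F(\tilde{\cl A})$ is invertible and
\[
\CRB_\nu(\tilde{\cl A})\le\CRB_\nu(\tilde{\cl L})\quad\text{for every parameter }\theta_\nu .
\]
In particular, with known frequencies, the MSE of $\tilde{\cl A}$ is at most that of $\tilde{\cl L}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

The competitor may be chosen anew for each scene and each parameter. The two bounds by $N$ only limit the dynamic range. Replacing $N$ by any fixed power of itself changes only the constant $C$.

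The proof takes the competitor's optimal weights for one parameter and smooths them over the aperture. This confines their response to a few resolution cells around the source concerned, without introducing bias. The beam of Lemma~\ref{lem:beam} then serves as a quadrature rule that moves the smooth weights onto our sensors.

When the sources do not crowd in any one coordinate, the competitor need not even be Kronecker-structured.

\begin{corollary}[Unstructured competitors]\label{cor:unstructured}
Suppose that, for every $i$, each closed arc of length $2/N_i$ contains $\omega_{k,i}$ for at most $\min_jL_j$ sources $k$. Then Theorem~\ref{thm:main} holds with $\tilde{\cl L}$ replaced by any set $\cl S\subseteq\tilde{\cl N}$ of at most $\tilde L$ samples.
\end{corollary}
\begin{proof}
Appendix~\ref{ap:main} uses the product form of $\tilde{\cl L}$ only to prove~\eqref{eq:count}. For nonempty $\cl J\ne[R]$, that bound now holds by assumption. For $\cl J=[R]$, it follows from $K\le|\cl S|$.
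\end{proof}

If only one scene has to be served, as in~\cite{source}, the overhead becomes polylogarithmic.

\begin{corollary}[One scene]\label{cor:random}
There is a random choice of the lists $\cl P_i$, independent of the scene, for which $|\cl A_i|\le L_i(\log N)^C$ and the following holds. For each fixed scene, the conclusions of Theorems~\ref{thm:grid} and~\ref{thm:main} hold with probability at least $1-1/N$.
\end{corollary}
\begin{proof}
Take $M$ and $V$ from line~2 of Algorithm~\ref{alg}. A nonzero integer of modulus at most $2V$ has at most $\log_2(2V)$ prime divisors. By the union bound, the list of the first $\lceil M\log_2(2V)/\delta\rceil$ primes has the decoding property of Lemma~\ref{lem:moduli}. Its entries are at most $L_i(\log N)^{O(1)}$. Draw $t$ independent $R$-tuples, each with one uniform entry from every domain's list, and let $\cl P_i$ consist of their $i$th entries.

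For a fixed scene, the proofs apply Lemma~\ref{lem:interp} to $O(N^R)$ admissible sets of at most $N^R$ points each. These sets do not depend on the competitor. Fix decoders for them with error at most $1/8$ under the full lists. For one point of one set, the error averaged over the $t$ tuples exceeds $1/4$ with probability at most $\exp(-t/32)$, by Hoeffding's inequality. With $t=O(\log N)$, none of these events occurs, with probability at least $1-1/N$. The proof of Lemma~\ref{lem:interp} then applies, with $\mathsf Q$ averaging over the $t$ tuples and the independent lifts.
\end{proof}

\subsection{Practical considerations}
The guarantees are asymptotic. The constants grow quickly with $R$, $1/\alpha$ and $1/\epsilon$, and at ordinary array sizes Algorithm~\ref{alg} selects every position. With unknown frequencies, Theorem~\ref{thm:main} compares CRBs and does not supply an estimator that attains them. It also concerns individual parameters, and makes no claim about all their linear combinations.

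\begin{remark}
Some overhead that grows with $N$ is necessary for a universal sampler. Take $R=1$, $L_1=2$ and $N_1=N$ prime. For the frequencies $0$ and $\xi/N\ne0$, the positions $0$ and $n$ with $n\xi\equiv(N-1)/2\pmod N$ give amplitude variances below one. Now take any $A$ integer positions with $(7A)^A<N$. By the pigeonhole principle, some $\xi\ne0$ has $\norm{n\xi/N}_{\mathbb T}\le1/(7A)$ at all of them. The two columns of $\vec\Psi$ are then at distance less than one, so both variances exceed one. Hence, $\Omega(\log N/\log\log N)$ sensors are needed to compete with two.
\end{remark}

\section{Sampling with general factors}\label{sec:hard}

We now allow arbitrary known factors in~\eqref{eq:kr}. The next result shows that some structure of the factors is needed for guarantees like those above.

\begin{theorem}\label{thm:hard}
Fix $\zeta\in(0,1)$, and assume that NP is not contained in deterministic quasi-polynomial time. Let the input be two tall rational matrices $\vec U_1,\vec U_2$ of full column rank, with $N$ rows in total. Let $L^\star$ be the least value of $|\cl L_1|+|\cl L_2|$ for which the diagonal core model has finite MSE. No polynomial-time algorithm always finds a sampler with finite MSE and at most $2^{(\log N)^{1-\zeta}}L^\star$ sensors.
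\end{theorem}
\begin{proof}
See Appendix~\ref{ap:hard}.
\end{proof}

One can try every budget and test the rank of each output. Therefore, under the same assumption, no polynomial-time algorithm approximates the optimal MSE for all budgets within any finite factor, even with this excess of sensors. The excess is much larger than the one in Corollary~\ref{cor:random}.

\section{Examples}\label{sec:examples}

\subsection{Dense and sparse cores}
For a dense core with Fourier factors, $\Lambda$ is a product of sets of sizes $K_i$. Admissibility then reduces to $L_i\ge K_i$, the condition in~\cite{source}. Now let $R=2$, and let the core have $K$ nonzero entries, with at most $d_1$ in each column and $d_2$ in each row. Its support is admissible whenever
\[
L_1\ge d_1,\qquad L_2\ge d_2,\qquad L_1L_2\ge K .
\]
By Theorem~\ref{thm:grid}, one sampler has MSE at most $K/(L_1L_2)$ for all such supports.

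\subsection{Multiuser source separation}
Suppose that $K$ users occupy distinct grid frequencies in each of $R$ harmonic domains, such as the two axes of a rectangular array and a set of subcarriers. Suppose also that $N$ is polynomial in $K$. The only slice condition is $\tilde L\ge K$. Taking $L_i=\lceil K^{1/R}\rceil$, we obtain a sampler with $O(K^{1/R+2\alpha})$ sensors that estimates every user's symbol with variance at most $1/K$, for every such placement of the users. At least $RK^{1/R}$ sensors are necessary, while the sufficient condition in~\cite{source} asks for $K+R-1$.

\section{Conclusions}\label{sec:conclusions}
For harmonic tensors, a fixed Kronecker-structured sampler can match the best scene-dependent sampler, parameter by parameter, with an arbitrarily small increase in the exponent of the sensor count and in the aperture. For general factors, the corresponding design problem is intractable. We leave open whether the universal overhead can be made polylogarithmic, whether the aperture extension can be avoided off the grid, and whether a similar guarantee holds for the smallest eigenvalue of the information matrix.

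\appendix

\subsection{Proof of Lemma~\ref{lem:moduli}}\label{ap:moduli}
In this proof, logarithms and the entropy $\mathsf H$ are in base two, and constants depend on $\alpha$ and $\delta$. A nonzero difference of two integers in $[-V,V]$ has at most $h=\lceil\log(2V)\rceil$ prime divisors. We use the standard bound $2n\log n$ on the $n$th prime, for $n\ge2$.

\subsubsection{Construction}
Let $\kappa=\alpha\delta/19$, and let $\ell$ be the least positive integer with $2^{\kappa\ell}\ge2\max\{h,\ell\}$. Then $\ell=O(\log\log V)$. Index the first $2^\ell$ primes as $p_z$, $z\in\{0,1\}^\ell$. They are at most $2^{(1+\kappa)\ell}$.

Put $r=\lceil(\log M)/\ell\rceil$ and $b=\lceil\ell/\kappa\rceil$. Choose maps $\phi_1,\dots,\phi_r:[\ell]\to[b]$ such that
\begin{equation}\label{eq:design}
\sum_{j<i}2^{|\{t:\phi_i(t)=\phi_j(t)\}|}\le \exp(\kappa)(i-1),\qquad i\in[r].
\end{equation}
This is a weak design~\cite{rrv}. For a uniform $\phi_i$, each term has mean $(1+1/b)^\ell\le\exp(\kappa)$, so the maps can be found successively by conditional expectations.

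For a binary $\ell\times b$ array $Y$, define
\[
Z_j=(Y_{t,\phi_j(t)})_{t\in[\ell]},\qquad P_Y=\prod_{j=1}^rp_{Z_j}\le M^{1+\kappa}2^{2\ell}.
\]
Put $\Delta=3\kappa\log M+\ell$, $B=2^{2\Delta/\delta}$ and $B'=\lceil2hB/\delta\rceil$. The list $\cl P$ contains $P_Yp'$ for every $Y$ and each of the first $B'$ primes $p'$. Its sum is at most
\[
2^{\ell b}\,M^{1+\kappa}2^{2\ell}\cdot2(B')^3\le M^{1+\kappa+18\kappa/\delta}\,2^{O(\ell^2)},
\]
as required. It can be enumerated in the stated time.

\subsubsection{Residual entropy}
Let $\cl X$ be a nonempty set of at most $M$ integers in $[-V,V]$, and put $s=\log|\cl X|$. Draw $X\in\cl X$ and $Y$ uniformly and independently. Let $W_j=X\bmod p_{Z_j}$ and $\rho=(1+\kappa)\exp(\kappa)$. We claim that
\begin{equation}\label{eq:gain}
\mathsf H(W_i\mid Y,W_1,\dots,W_{i-1})\ge(1-\kappa)\ell
\end{equation}
for $1\le i\le s/(\rho\ell)$. Note that all such $i$ are at most $r$.

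Fix the bits of $Y$ that do not occur in $Z_i$. By~\eqref{eq:design}, as $Z_i$ varies, at most $\exp(\kappa)(i-1)$ primes can occur among the $p_{Z_j}$ with $j<i$. Let $A$ be the table of residues of $X$ modulo these primes. It takes at most $2^{\rho(i-1)\ell}\le|\cl X|2^{-\ell}$ values, and $(A,Z_i)$ determines $W_1,\dots,W_{i-1}$.

Let $X'$ be a conditionally independent copy of $X$ given $A$. The probability that $X=X'$ is the number of values of $A$ divided by $|\cl X|$, so it is at most $2^{-\ell}$. The string $Z_i$ is independent of $(X,X')$, and therefore
\[
\Pr[X\equiv X'\bmod p_{Z_i}]\le(1+h)2^{-\ell}\le2^{-(1-\kappa)\ell}.
\]
By Jensen's inequality, $\mathsf H(W_i\mid A,Z_i)$ is at least minus the logarithm of this collision probability. Averaging over the fixed bits proves~\eqref{eq:gain}.

Since $(1-\kappa)/\rho\ge1-3\kappa$, the chain rule now gives
\[
\mathsf H(X\mid Y,W_1,\dots,W_r)\le s-(1-\kappa)\ell\Big\lfloor\frac{s}{\rho\ell}\Big\rfloor\le\Delta .
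\]

\subsubsection{Decoding}
Given $Y$ and the $W_j$, the variable $X$ is uniform on the elements of $\cl X$ that have those residues. By Markov's inequality, there are at most $B$ of them, except with probability $\delta/2$. In that case, an independent uniform $p'$ separates $X$ from all the others, except with probability $hB/B'\le\delta/2$. Averaging over $X$, some $x\in\cl X$ is congruent modulo $P$ to another element of $\cl X$ with probability at most $\delta$.

Remove this element and repeat the argument. This orders $\cl X$ so that each element collides with a later one with probability at most $\delta$. The decoder returns the last element that has the observed residue.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sw}}\label{ap:sw}
We use induction on $d$, the case $d=0$ being trivial. Let $\Lambda$ be $(\beta,\vec M)$-admissible, and put $\beta'=2^{d-1}\beta$.

We first color $\Lambda$ with $M_1$ colors so that, for every $\cl J\subseteq\{2,\dots,d\}$, each $(\cl J\cup\{1\})$-slice has at most $\beta'M_{\cl J}$ points of each color. Color the points one at a time. A new point lies in $2^{d-1}$ such slices. Each contains fewer than $\beta M_1M_{\cl J}$ colored points, so fewer than $M_1/2^{d-1}$ colors have reached their limit in it. Some color is therefore available in all of them.

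The projection of each color class onto the coordinates $2,\dots,d$ is $(\beta',\vec M)$-admissible, and each projected point has at most $\beta'$ preimages in the class. Since $2^{(d-1)^2}\beta'\le2^{d^2}\beta$, the induction hypothesis gives a decoder for each projection. We decode $\vec\xi\in\Lambda$ in three steps.
\begin{enumerate}
\item Run all these decoders on $\mathsf f_2(\xi_2),\dots,\mathsf f_d(\xi_d)$, and list the preimages of each output in its class. This list has at most $\beta'M_1$ points. It contains $\vec\xi$ unless the decoder for the color of $\vec\xi$ fails.
\item Use $\mathsf f_1(\xi_1)$ to decode $\xi_1$ among the first coordinates of the list. The list is independent of $\mathsf f_1(\xi_1)$, so this adds at most $\delta$ to the error probability.
\item Decode the other coordinates within the points of $\Lambda$ that have this first coordinate. For the true $\xi_1$, these form a fixed $(\beta,\vec M)$-admissible set in $d-1$ domains, to which the induction hypothesis applies.
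\end{enumerate}
The union bound gives an error probability of at most $2(2^{d-1}-1)\delta+\delta=(2^d-1)\delta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}
The size bound is~\eqref{eq:size}. If $\tilde{\cl C}=\tilde{\cl N}$, then $\tilde{\cl A}\supseteq\tilde{\cl L}$ and the claim is immediate. By (P1), we may thus assume that $\tilde M\ge\Gamma\tilde L$.

\subsubsection{Counting sources}
The hypothesis gives $\vec F(\tilde{\cl L})\succeq\vec I/N$. Restricting to the amplitudes, we find that
\begin{equation}\label{eq:sigma}
\norm{\vec\Psi(\tilde{\cl L})\vec z}_2\ge(2N)^{-1/2}\norm{\vec z}_2,\qquad\vec z\in\mathbb C^K .
\end{equation}
In particular, $K\le\tilde L\le N^R$. We claim that, for every nonempty $\cl J$ and all real $t_i$,
\begin{equation}\label{eq:count}
\big|\{l:\norm{\omega_{l,i}-t_i}_{\mathbb T}\le1/N_i\ \ \forall i\notin\cl J\}\big|\le m^RL_{\cl J}.
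\end{equation}
For these sources and $i\notin\cl J$, write $e(n_i\omega_{l,i})=e(n_it_i)e(n_iv_{l,i})$ with $|v_{l,i}|\le1/N_i$. Replace the last factor by the first $m$ terms of its Taylor series. The error is at most $(2\pi)^m/m!\le2^{-m}$, because $m\ge35$.

The modified columns lie in a common space of dimension at most $m^RL_{\cl J}$. Each entry has changed by at most $2^{R-m}$. The submatrix has therefore changed by at most $N^R2^{R-m}<(2N)^{-1/2}$ in norm, by~\eqref{eq:m}. By~\eqref{eq:sigma}, its columns remain independent, which proves~\eqref{eq:count}.

Fix a parameter $\theta_\nu$, and let $k$ be the source to which it belongs. Let $\Lambda$ consist of all $\vec\xi\in\cl G$ for which some source $l$ satisfies
\begin{equation}\label{eq:near}
\norm{\omega_{l,i}-\omega_{k,i}-\xi_i/N_i}_{\mathbb T}\le u/N_i\quad\text{for all }i.
\end{equation}
Then $\vec0\in\Lambda$. An arc of length $2u/N_i$ is covered by $u$ arcs of length $2/N_i$. By~\eqref{eq:count}, at most $(um)^RL_{\cl J}$ sources contribute to any one $\cl J$-slice with $\cl J\ne\varnothing$, and each contributes at most $(3u)^R$ points. Hence $\Lambda$ is $((3u^2m)^R,\vec L)$-admissible, and so $\vec M$-admissible by (P2). Let $p$ be the pattern of Lemma~\ref{lem:beam} for $\Lambda$, and let $\vec c$ be its weights.

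\subsubsection{Smoothing the competitor}
For finitely supported weights $\vec a$ on $\Z^R$, put $\hat a(\vec\omega)=\sum_{\vec n}a_{\vec n}e(\vec n^T\vec\omega)$ and $\vec r(\vec a)=\re\{\vec D^T\vec a\}$, with $\vec D$ taken on any set that contains the support of $\vec a$. The entries of $\vec r(\vec a)$ for source $l$ are the real parts of
\[
\hat a(\vec\omega_l),\qquad\jmath\,\hat a(\vec\omega_l),\qquad g_l\,\partial_i\hat a(\vec\omega_l),\quad i\in[R],
\]
where the derivatives occur only with unknown frequencies. Let $\vec e_\nu$ be the $\nu$th unit vector, and take
\[
\vec a=\vec a_\nu=2\,\overline{\vec D(\tilde{\cl L})}\,\vec F^{-1}(\tilde{\cl L})\,\vec e_\nu .
\]
Then $\vec r(\vec a)=\vec e_\nu$, $\norm{\vec a}_2^2=2\CRB_\nu(\tilde{\cl L})$, and $\norm{\vec a}_1\le\tilde L^{1/2}\norm{\vec a}_2$.

Let $h_i=\lfloor\epsilon N_i/m\rfloor$, so that $2h_i+1\ge N_i/u$, and define
\[
d_i(t)=\frac1{2h_i+1}\sum_{|n|\le h_i}e(nt),\qquad\hat\gamma(\vec\omega)=\prod_{i=1}^Rd_i(\omega_i)^m .
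\]
The coefficients of $\hat\gamma$ are supported on $|n_i|\le\epsilon N_i$. They are at most $u^R/\tilde N$, since convolution with a probability distribution does not increase a maximum. Define weights $\vec w$ by
\[
\hat w(\vec\omega)=\hat a(\vec\omega)\,\hat\gamma(\vec\omega-\vec\omega_k).
\]
They are supported on $-\epsilon N_i\le n_i<(1+\epsilon)N_i$, and
\begin{equation}\label{eq:wsup}
\norm{\vec w}_\infty\le u^R\tilde L^{1/2}\norm{\vec a}_2/\tilde N .
\end{equation}

We still have $\vec r(\vec w)=\vec e_\nu$. For source $k$, this follows from $\hat\gamma(\vec0)=1$ and $\nabla\hat\gamma(\vec0)=\vec0$. For $l\ne k$, we have $\hat a(\vec\omega_l)=0$. Thus $\hat w(\vec\omega_l)=0$, and $\partial_i\hat w(\vec\omega_l)$ is a real multiple of $\partial_i\hat a(\vec\omega_l)$, because $\hat\gamma$ is real. All entries for source $l$ therefore remain zero.

\subsubsection{Transfer to the universal sampler}
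Define weights $\vec b=\vec b_\nu$ by
\[
b_{\vec n}=\tilde N\,c_{\vec n\bmod\vec N}\,w_{\vec n}.
\]
They are supported on $\tilde{\cl A}$. Each residue class occurs at most $3^R$ times there. By~\eqref{eq:wsup}, Lemma~\ref{lem:beam} and~\eqref{eq:gamma},
\begin{equation}\label{eq:bnorm}
\norm{\vec b}_2^2\le(3u^2)^R\,\frac{C_0\tilde L}{\tilde M}\,\norm{\vec a}_2^2\le\tfrac14\norm{\vec a}_2^2 .
\end{equation}
Fourier inversion on $\cl G$ gives $\hat b(\vec\omega)=\sum_{\vec\xi}p(\vec\xi)\hat w(\vec\omega-\vec\xi/\vec N)$. By the values of $p$ on $\Lambda$,
\begin{equation}\label{eq:alias}
\hat b(\vec\omega)-\hat w(\vec\omega)=\sum_{\vec\xi\notin\Lambda}p(\vec\xi)\,\hat w(\vec\omega-\vec\xi/\vec N).
\end{equation}

Take a source $l$ and $\vec\xi\notin\Lambda$, so that~\eqref{eq:near} fails for some $i$. When $\norm t_{\mathbb T}>u/N_i$,
\[
|d_i(t)|\le\frac1{2(2h_i+1)\norm t_{\mathbb T}}\le\frac12 .
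\]
Also, $|d_j|\le1$ and $|d_j'|\le2\pi h_j$ everywhere. At the point $\vec\omega_l-\vec\omega_k-\vec\xi/\vec N$, we thus have $|\hat\gamma|\le2^{-m}$ and $|\partial_j\hat\gamma|\le4\pi N2^{-m}$ for all $j$. Since $|\hat a|\le\norm{\vec a}_1$ and $|\partial_j\hat a|\le2\pi N\norm{\vec a}_1$, both $|\hat w|$ and $|\partial_j\hat w|$ are at most $6\pi N2^{-m}\norm{\vec a}_1$ at $\vec\omega_l-\vec\xi/\vec N$.

Next, $\sum_{\vec\xi}|p(\vec\xi)|\le\sqrt{C_0}\,N^R$ by the Cauchy--Schwarz inequality. Moreover, $|g_l|\le N$, and there are at most $(R+2)N^R$ parameters. Evaluating~\eqref{eq:alias} and its derivatives at the sources gives
\begin{equation}\label{eq:bias}
\norm{\vec r(\vec b_\nu)-\vec e_\nu}_2\le\eta\norm{\vec a_\nu}_2,
\end{equation}
where $\eta=6\pi\sqrt{(R+2)C_0}\,N^{2R+2}2^{-m}$. By~\eqref{eq:m}, $\eta\sqrt{2N}\le1/2$.

\subsubsection{Removing the bias}
Write $\vec D=\vec D(\tilde{\cl A})$, and let $\vec v$ be any real vector. By~\eqref{eq:bnorm} and~\eqref{eq:bias}, for every $\nu$,
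\begin{equation}\label{eq:dual}
|v_\nu|\le\norm{\vec a_\nu}_2\big(\tfrac12\norm{\vec D\vec v}_2+\eta\norm{\vec v}_2\big).
\end{equation}
Square and sum over $\nu$, using $\sum_\nu\norm{\vec a_\nu}_2^2\le2N$. This gives
\[
\eta\norm{\vec v}_2\le\tfrac12\big(\tfrac12\norm{\vec D\vec v}_2+\eta\norm{\vec v}_2\big),
\]
that is, $\eta\norm{\vec v}_2\le\frac12\norm{\vec D\vec v}_2$. Hence $\vec F(\tilde{\cl A})$ is invertible, and~\eqref{eq:dual} yields
\[
v_\nu^2\le\norm{\vec a_\nu}_2^2\norm{\vec D\vec v}_2^2=\CRB_\nu(\tilde{\cl L})\;\vec v^T\vec F(\tilde{\cl A})\vec v .
\]
Taking $\vec v=\vec F^{-1}(\tilde{\cl A})\vec e_\nu$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{ap:hard}
We reduce from Min-Rep. Its input is a bipartite graph with $n$ vertices, whose two sides are partitioned into groups. The edges between a pair of groups form a \emph{class}. A solution is a vertex set that contains both ends of some edge of each nonempty class. For every fixed $\zeta\in(0,1)$, no polynomial-time algorithm finds a solution within a factor $2^{(\log n)^{1-\zeta}}$ of the minimum size $\mathrm{OPT}$, unless NP is contained in deterministic quasi-polynomial time~\cite{kortsarz}. Let $s\ge1$ be the number of nonempty classes.

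\subsubsection{One block}
Put $\ell=n+1$ and $r=\ell^2+1$. For $0\le a,b<\ell$, define $\vec u_a=(t^a)_{t\in[r]}$ and $\vec v_b=(t^{\ell b})_{t\in[r]}$. Let $\cl U$ and $\cl V$ be their spans, each of dimension $\ell$. The vectors $\vec u_a\circ\vec v_b$ are the monomials of degrees $0,\dots,r-2$. Their common null space is spanned by the vector $\vec\lambda$ with entries $\lambda_t=\prod_{t'\ne t}(t-t')^{-1}$.

The bilinear form $\langle\vec p,\vec q\rangle=\sum_t\lambda_tp_tq_t$ on $\mathbb Q^r$ is nondegenerate, and $\cl U\perp\cl V$ under it. It induces a nondegenerate pairing between $\cl V^\perp/\cl U$ and $\cl U^\perp/\cl V$, which have dimension $r-2\ell=n^2$. By Gaussian elimination, we can therefore find vectors $\vec p_x\in\cl V^\perp$ and $\vec q_x\in\cl U^\perp$, indexed by the left vertices $x$, such that $\langle\vec p_x,\vec q_{x'}\rangle$ is one for $x=x'$ and zero otherwise.

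\subsubsection{The factors}
Take $c=4\ell^2s$ disjoint copies of the graph. They have $(2\ell s)^2$ nonempty classes in total, which we label by the pairs $(\sigma,\tau)\in[2\ell s]^2$. Give each class a block of $r$ columns. The factors have three kinds of rows, and all unspecified entries are zero.
\begin{itemize}
\item \emph{Auxiliary rows}: Row $(\sigma,a)$ of $\vec U_1$ equals $\vec u_a$ on each block with first label $\sigma$. Row $(\tau,b)$ of $\vec U_2$ equals $\vec v_b$ on each block with second label $\tau$. There are $c$ such rows in total.
\item \emph{Vertex rows}: A left vertex $x$ has a row in $\vec U_1$, and a right vertex $y$ has a row in $\vec U_2$. On the block of a class $\cl E$ of their own copy, these equal $\vec p_x$ and $\sum_{x':(x',y)\in\cl E}\vec q_{x'}$, respectively.
\item \emph{Identity rows}: An identity matrix is appended to each factor, which makes it tall and of full column rank.
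\end{itemize}
The construction takes polynomial time.

\subsubsection{Correctness}
Call a core vector \emph{special} if it equals $z_{\cl E}\vec\lambda$ on the block of each class $\cl E$, for some scalars $z_{\cl E}$. For a special core, every sample that pairs an auxiliary row with an auxiliary or vertex row is zero. The sample of two vertices $x,y$ is $z_{\cl E}$ if $(x,y)$ is an edge of the class $\cl E$, and zero if it is not an edge.

Select all auxiliary rows and an optimal solution in each copy. If all samples vanish, the auxiliary samples force the core to be special, and the vertex samples then force it to be zero. Hence $L^\star\le c(\mathrm{OPT}+1)\le2c\,\mathrm{OPT}$.

Conversely, a sampler with finite MSE must detect the special core supported on any one class $\cl E$. It therefore contains both ends of an edge of $\cl E$, or an identity row in the block of $\cl E$. Discard its auxiliary rows, and replace each identity row by the ends of an edge of the corresponding class. This at most doubles the size and gives a solution in every copy. From $\gamma L^\star$ sensors, the cheapest copy thus yields a solution of size at most $4\gamma\,\mathrm{OPT}$. Since $N$ is polynomial in $n$, for $\gamma=2^{(\log N)^{1-\zeta}}$ and large $n$ we have $4\gamma\le2^{(\log n)^{1-\zeta/2}}$. This contradicts the hardness of Min-Rep.\hfill$\square$

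\end{document}
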